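# Risk-Aware Combinatorial Semi-Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of Conditional Value-at-Risk ($\mathsf{CVaR}$) in stochastic combinatorial semi-bandits whose arms may be arbitrarily dependent. With $K$ arms, super arms of size at most $L\le K/2$ and any fixed risk level, we show that the minimax regret over $T$ rounds is
$$
LT\,\frac{\log (K/L)}{\log T},
$$
up to a factor $O((\log\log T)^2)$, for all horizons from $K/L$ to $(K/L)^{\Omega(L)}$. The regret is therefore sublinear however many super arms there are, but no algorithm achieves $\mathrm{poly}(K)\,T^{1-\delta}$. The same rate holds for every bounded spectral risk measure other than the mean. We also show that for any continuous criterion, the exponent of $K/L$ in the learning time equals the number of moments that determine the criterion. As a consequence, the mean is the only continuous law-invariant coherent risk measure that admits regret $\mathrm{poly}(K)\,T^{1-\delta}$.

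## 1 INTRODUCTION

In a multi-armed bandit, an agent learns which action is best from the rewards of the actions it tries. In routing, channel allocation and similar problems, an action is a set of arms, called a super arm. Under semi-bandit feedback the agent sees the reward of each arm in the chosen set. Observations can then be shared among exponentially many super arms.

When the objective is the expected total reward, this sharing needs no assumption on how the arms depend on each other. The regret is $\tilde O(\sqrt{KLT})$ for every joint distribution (Kveton et al., 2015).

An agent that cares about bad outcomes may instead maximize the $\mathsf{CVaR}$, the average reward over the worst $\alpha$ fraction of outcomes. Shaarad and Dukkipati (2021) introduced this problem and obtained regret polynomial in the number of arms. Their algorithms compute the distribution of a super arm as a convolution, so they rely on independence. Dependence, however, is a principal source of risk. A storm slows many roads together, and one interferer degrades many channels.

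We ask whether the combinatorial structure still helps a risk-aware agent when independence is dropped, and we give three results.

1. An algorithm based on tuples of arms has regret $O(LT\log(2/\alpha)\log(K/L)/\log T)$ for every family of super arms and every joint distribution (Theorem 1).
2. For fixed $\alpha$, no algorithm improves on this by more than $O((\log\log T)^2)$ until the horizon is exponential in $L$. This holds even for paths in a series-parallel graph (Theorem 2).
3. A continuous criterion is learnable in about $(K/L)^d$ rounds exactly when it is a function of the first $d$ moments. Among coherent risk measures, only the mean is a function of finitely many moments (Theorem 3).

By the first two results, reaching average regret $\epsilon L$ takes $(K/L)^{\tilde\Theta(1/\epsilon)}$ rounds when $L$ is large. The lower bound is the main technical contribution.

## 2 RELATED WORK

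Kveton et al. (2015) gave nearly tight bounds for linear semi-bandits with dependent arms. Degenne and Perchet (2016) and Perrault et al. (2020) refined them using the covariance of the arms. In these works dependence affects the noise in the estimates, but not the value of a super arm.

Chen et al. (2016) treated nonlinear rewards that depend on the full distributions of independent arms. For monotone stochastic optimization with independent variables, improved semi-bandit bounds were recently obtained by Zhuo and Nagarajan (2026) and by Hu and Ghuge (2026).

For $\mathsf{CVaR}$ bandits without combinatorial structure, Baudry et al. (2021) gave asymptotically optimal algorithms. Wang et al. (2023) showed that the minimax rate is $\tilde\Theta(\sqrt{KT/\alpha})$. Shaarad and Dukkipati (2021) studied the combinatorial problem with independent Gaussian or bounded arms.

Risk under dependence has been studied for criteria built from two moments. Du et al. (2021) consider mean-covariance objectives. Hu et al. (2027) learn paths under a mean-standard-deviation objective when the correlations are known and nonnegative. Theorem 3 explains why such criteria are easier than $\mathsf{CVaR}$.

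The closest earlier result that we know is due to Han et al. (2021). They study adversarial combinatorial bandits with full-bandit feedback, in which the expected reward is a link function of the sum. For fixed $L$, they show that the regret is $\tilde\Theta(\sqrt{K^dT})$ for a polynomial link of degree $d<L$, and of order $\sqrt{K^LT}$ otherwise. Lifting to tuples and hiding a single good subset both appear there, and Theorem 3 is a counterpart of their dichotomy. Our lower bounds must also hide the subset from an agent that sees individual rewards, and our rates are uniform in $L$.

We use several other known ideas. Recovering a distribution to accuracy $O(1/d)$ from $d$ moments is used by Kong and Valiant (2017) and Tian et al. (2017). Moment matching is a standard source of logarithmic lower bounds in estimation (Cai and Low, 2011). Lemma 7 adapts the idea of correcting approximate $d$-wise indistinguishability to exact indistinguishability (Alon et al., 2003; Bogdanov et al., 2016).

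## 3 PROBLEM FORMULATION

There are $K$ arms and a known family $\mathcal A\subseteq 2^{[K]}$ of super arms, each of size at most $L$. In every round a vector $X\in[0,1]^K$ is drawn afresh from an unknown joint distribution $\mathcal D$. The agent chooses $a_t\in\mathcal A$ from its past observations, sees $(X_i)_{i\in a_t}$ and receives their sum.

Let $P_a$ be the law of $L^{-1}\sum_{i\in a}X_i$. A *criterion* is a weakly continuous real function $\rho$ of probability laws on $[0,1]$. The regret and the minimax regret are
$$
\mathcal R_\rho(T)=L\,\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\rho(P_a)-\rho(P_{a_t})\Big),
\qquad
\mathcal R^*_\rho(K,L,T)=\max_{\mathcal A}\ \inf_{\text{agent}}\ \sup_{\mathcal D}\ \mathcal R_\rho(T).
$$
The agent may be randomized and may know $T$.

Our main criterion is $\mathsf{CVaR}_\alpha(Y)=\frac1\alpha\int_0^\alpha \mathsf{VaR}_u(Y)\,du$, where $\mathsf{VaR}_u$ is the $u$-quantile. It is positively homogeneous, so $\mathcal R_{\mathsf{CVaR}_\alpha}$ is the regret of Shaarad and Dukkipati (2021). We use two standard facts. The first is
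$$
\mathsf{CVaR}_\alpha(Y)=\max_v\Big\{v-\tfrac1\alpha\mathbb E(v-Y)_+\Big\},\tag{1}
$$
where the maximum is attained whenever $\mathbb P(Y<v)\le\alpha\le \mathbb P(Y\le v)$ (Rockafellar and Uryasev, 2002). The second is that, for any coupling and any $p\ge1$,
$$
|\mathsf{CVaR}_\alpha(Y)-\mathsf{CVaR}_\alpha(Y')|\le\alpha^{-1/p}\|Y-Y'\|_p.\tag{2}
$$
This follows from Hölder's inequality, because the quantile coupling minimizes the $L^p$ distance.

A *bounded spectral risk measure* is a mixture $\int\mathsf{CVaR}_u\,\lambda(du)$, where $\lambda$ is a probability measure on $(0,1]$ with $\int u^{-1}\lambda(du)<\infty$. Here $\mathsf{CVaR}_1$ is the mean. A law-invariant functional of bounded rewards is *coherent* if it is monotone, superadditive and satisfies $\rho(cY+c')=c\rho(Y)+c'$ for $c\ge0$.

Note on notation: throughout the paper,
$$
m=K/L\ge2,\qquad \tau=\frac{\log T}{\log m}.
$$
We write $M_j(P)$ for the $j$th moment of $P$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

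## 4 ALGORITHMS

An agent that treats each super arm as a separate arm may need $|\mathcal A|$ rounds before it learns anything useful. The laws of the individual arms do not determine $P_a$ either. We work between these extremes and learn from tuples of $d$ arms, where $d$ grows with the horizon.

### 4.1 Bounded rewards

For $j\le d$, expanding the power of the sum gives
$$
M_j(P_a)=L^{-d}\sum_{\mathbf i\in a^d}\mathbb E[X_{i_1}\cdots X_{i_j}]\qquad\text{when }|a|=L.\tag{3}
$$
Each play reveals $L^d$ of the $K^d$ tuples. About $m^d$ well-chosen plays therefore suffice to estimate $d$ moments of all super arms together. These moments determine the $\mathsf{CVaR}$ to within $O(\log(2/\alpha)/d)$. Algorithm 1 carries this out.

---

**Algorithm 1** $\rho$-Tuple-Moments

**Require:** order $d$, exploration length $n$

1. Add $L$ dummy arms with reward $0$, and use them to pad every super arm to size $L$.
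2. For $n$ rounds, play a super arm maximizing $w(a)=L^{-d}\sum_{\mathbf i\in a^d}(1+T_{\mathbf i})^{-1/2}$. Here $T_{\mathbf i}$ counts the earlier rounds $t$ with $\mathbf i\in a_t^d$.
3. For $1\le j\le d$, let $\hat\theta_{\mathbf i,j}$ be the average of $X_{i_1}\cdots X_{i_j}$ over the rounds counted by $T_{\mathbf i}$, or $0$ if there are none. Set $\hat M_j(a)=L^{-d}\sum_{\mathbf i\in a^d}\hat\theta_{\mathbf i,j}$.
4. For each $a$, choose a law $\hat P_a$ on $[0,1]$ minimizing $\max_{j\le d}|M_j(\hat P_a)-\hat M_j(a)|$.
5. In all remaining rounds, play a super arm maximizing $\rho(\hat P_a)$.

---

**Theorem 1.** *Let $T\ge m$, $d=\max\{1,\lfloor\tau/40\rfloor\}$ and $n=\lceil\sqrt T\rceil$. For every $\mathcal A$, $\mathcal D$ and $\alpha\in(0,1)$, Algorithm 1 satisfies*
$$
\mathcal R_{\mathsf{CVaR}_\alpha}(T)\le C\log(2/\alpha)\,\frac{LT}{\tau}.
$$
*For a bounded spectral risk measure $\rho$, it satisfies $\mathcal R_\rho(T)\le C_\rho LT/\tau$.*

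### 4.2 Lower bound

Algorithm 1 explores without looking at the rewards, and it keeps only a few moments. We show that it is nevertheless nearly optimal.

Let $W$ and $Z$ be jointly distributed, with components indexed by $0,1,\dots,\ell$ and with $W_0=Z_0$. The components may be numbers or vectors. For $I\subseteq[\ell]$, the *hybrid* $H_I$ takes the components in $I$ from $Z$ and the others from $W$. We call the pair *$d$-blind* if $H_I$ has the law of $W$ whenever $|I|\le d$.

In our instances a route consists of a common segment followed by $\ell$ segments, each chosen from several parallel copies. One hidden route receives the rewards $Z$, and all other copies receive $W$. An agent observes a hybrid, so it learns nothing until it guesses more than $d$ hidden segments in a single round. The work lies in constructing a blind pair with $d$ proportional to $\ell$ and a large $\mathsf{CVaR}$ gap.

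**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\alpha\in(0,1)$ and $m\le T\le m^{cL}$,*
$$
\mathcal R^*_{\mathsf{CVaR}_\alpha}(K,L,T)\ge c\,(1-\alpha)\,\frac{LT}{\tau\log^2(2\tau)}.
$$
*For every bounded spectral risk measure $\rho$ other than the mean, the same bound holds with some $c_\rho>0$ in place of $c(1-\alpha)$. The super arms can be taken to be the source-sink paths of a series-parallel graph.*

### 4.3 General risk measures

The *order* of a criterion $\rho$ is the least $d$ such that $\rho(P)$ is determined by $M_1(P),\dots,M_d(P)$. It is infinite if there is no such $d$. The mean has order one, and mean-variance criteria have order two. The order turns out to be the exponent of the learning time.

**Theorem 3.** *Let $\rho$ be a criterion and let $d\ge1$.*

*(i) Suppose $\rho$ has order at most $d$. For every $\epsilon>0$ there is $C'=C'(\rho,d,\epsilon)$ such that $\mathcal R^*_\rho(K,L,T)\le\epsilon LT$ whenever $T\ge C'm^d\log m$.*

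*(ii) Suppose $\rho$ has order at least $d$. There is $\epsilon=\epsilon(\rho,d)>0$ such that $\mathcal R^*_\rho(K,L,T)\ge\epsilon LT$ whenever $L\ge d$ and $T\le\lfloor m\rfloor^d/2$.*

*(iii) If $\rho$ is coherent and is not the mean, then its order is infinite. Consequently, there are no $A,\delta>0$ for which $\mathcal R^*_\rho(K,L,T)=O(K^AT^{1-\delta})$.*

## 5 DISCUSSION

Two laws with matching moments are not enough to prove Theorem 2. The agent sees a few hidden segments together with the rest of its route, and that whole joint law must carry no information. The parity construction used for Theorem 3 has this property. Its sum is too spread out, however, and it gives a gap of only order $L\tau^{-3/2}$.

We instead let the common segment cancel the fluctuations of the others. A small random shift on the hidden route then creates an oscillation in the law of the sum. The oscillation is exponentially weak on routes that share few segments with the hidden one, and an exact correction removes what remains.

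The range of horizons in Theorem 2 is optimal up to the constant in the exponent. Indeed $|\mathcal A|\le(em)^L$, and treating super arms separately gives regret $\tilde O(L\sqrt{|\mathcal A|T/\alpha})$ (Wang et al., 2023).

Our bounds leave a gap of $\log^2(2\tau)$ and do not determine the dependence on $\alpha$. We have not optimized the constants. The results are statistical: Algorithm 1 searches over $\mathcal A$, and the lower bounds allow unlimited computation.

## 6 CONCLUSION

We determined the minimax $\mathsf{CVaR}$ regret of combinatorial semi-bandits with dependent arms, up to a doubly logarithmic factor, for horizons up to exponential in $L$. The combinatorial structure still permits learning, but the average regret decays only like $\log(K/L)/\log T$. Polynomial rates require either a restriction on the instances or a criterion determined by finitely many moments. The mean is the only coherent criterion of that kind.

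## A Proof of Theorem 1

### A.1 Confidence intervals

**Lemma 4.** *In Algorithm 1, the error $\eta=\max_{a}\max_{j\le d}|\hat M_j(a)-M_j(P_a)|$ satisfies*
$$
\mathbb E\eta\le3\sqrt{(m+1)^d\log(4dn)/n}.
$$

*Proof.* Put $r=(m+1)^d/n$ and $\Lambda=\log(4dn)>1$. Since $\eta\le1$, we may assume $r\le1$. Ties are broken in a fixed order, so the exploration sequence is deterministic.

Let $w_t$ denote the function $w$ in round $t$, and let $T_{\mathbf i}$ denote the final counts. There are $(K+L)^d$ tuples, and $\sum_{\mathbf i}T_{\mathbf i}=nL^d$. By the Cauchy–Schwarz inequality,
$$
\sum_{t=1}^n w_t(a_t)=L^{-d}\sum_{\mathbf i}\sum_{s=1}^{T_{\mathbf i}}s^{-1/2}\le2L^{-d}\sum_{\mathbf i}\sqrt{T_{\mathbf i}}\le2n\sqrt r.
$$
Each $w_t(a)$ is nonincreasing in $t$, and $a_t$ maximizes $w_t$. Hence $\max_a w_{n+1}(a)\le2\sqrt r$.

Call $(\mathbf i,j)$ *bad* if $\hat\theta_{\mathbf i,j}$ differs from $\mathbb E[X_{i_1}\cdots X_{i_j}]$ by more than $\sqrt{\Lambda/(1+T_{\mathbf i})}$. This is impossible when $T_{\mathbf i}=0$. Otherwise it has probability at most $2e^{-\Lambda}$, by Hoeffding's inequality. All errors are at most one, so (3) gives
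$$
\eta\le2\sqrt{r\Lambda}+L^{-d}\,\#\{\text{bad pairs}\}.
$$
The last term has expectation at most $2d(m+1)^de^{-\Lambda}=r/2\le\sqrt{r\Lambda}$. ∎

### A.2 From moments to CVaR

**Lemma 5.** *If $P$ and $Q$ are laws on $[0,1]$ with $|M_j(P)-M_j(Q)|\le\eta$ for all $j\le d$, then for $\alpha\in(0,1]$,*
$$
|\mathsf{CVaR}_\alpha(P)-\mathsf{CVaR}_\alpha(Q)|\le \frac{C\log(2/\alpha)}{d}+\frac{2\cdot6^d\,\eta}{\alpha}.
$$

*Proof.* Let $r=1+\lceil\log(2/\alpha)\rceil$, $p=2r-2$ and $s=1+\lfloor d/r\rfloor$. Let $V$ have density on $[-\pi,\pi]$ proportional to the Jackson kernel
$$
J(t)=\left(\frac{\sin(st/2)}{s\sin(t/2)}\right)^{2r}.
$$
This is a trigonometric polynomial of degree $r(s-1)\le d$. It satisfies $J(t)\le\min\{1,(\pi/(s|t|))^{2r}\}$ on $[-\pi,\pi]$, and $J(t)\ge(2/\pi)^{2r}$ for $|t|\le\pi/s$. Therefore
$$
\mathbb E|V|^p\le\frac{4(\pi/s)^{p+1}}{(2\pi/s)(2/\pi)^{2r}}=2(\pi/2)^{2r}(\pi/s)^p.
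$$
Since $p\ge r\ge2$, we get $\|V\|_p\le11/s\le11r/d$. Also $\alpha^{-1/p}\le\sqrt e$.

Write $Y\sim P$ as $(1+\cos\Theta)/2$, with $\Theta$ symmetric and independent of $V$. Put $\tilde Y=(1+\cos(\Theta+V))/2$. Define $Y'$, $\Theta'$ and $\tilde Y'$ from $Q$ in the same way. We have $|Y-\tilde Y|\le|V|/2$. By (2), replacing $Y$ by $\tilde Y$ changes the $\mathsf{CVaR}$ by at most $C\log(2/\alpha)/d$. The same holds for $Y'$.

Next, $\cos k\Theta=\mathsf T_k(2Y-1)$, where $\mathsf T_k$ is the Chebyshev polynomial. The coefficients of $\mathsf T_k(2y-1)$ alternate in sign, so their absolute values sum to $\mathsf T_k(3)\le6^k$. Thus $|\mathbb E\cos k\Theta-\mathbb E\cos k\Theta'|\le6^k\eta$ for $k\le d$. Modulo $2\pi$, the density of $\Theta+V$ is
$$
\frac1{2\pi}\Big(1+2\sum_{k=1}^d\mathbb E[\cos kV]\,\mathbb E[\cos k\Theta]\cos kt\Big).
$$
Hence $\tilde Y$ and $\tilde Y'$ can be coupled to differ with probability at most $\sum_{k=1}^d6^k\eta\le2\cdot6^d\eta$. Applying (2) with exponent one completes the proof. ∎

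### A.3 Regret

If $\tau\le80\log(2/\alpha)$, the claim follows from $\mathcal R\le LT$. Otherwise $\log(2/\alpha)\le\tau/80\le d\le\tau/40$.

The law $P_a$ is a candidate in step 4, so the first $d$ moments of $\hat P_a$ and $P_a$ differ by at most $2\eta$. The gap of the final choice is at most twice the largest estimation error. Lemma 5 gives
$$
\frac{\mathcal R_{\mathsf{CVaR}_\alpha}(T)}{LT}\le\frac nT+\frac{C\log(2/\alpha)}d+\frac{8\cdot6^d}\alpha\,\mathbb E\eta.
$$
We have $1/\alpha\le e^d$ and $(6e\sqrt{m+1})^d\le m^{5d}\le T^{1/8}$. By Lemma 4, the first and third terms sum to at most $CT^{-1/8}\sqrt{\log T}$. This is at most $C/\tau$, which proves the first claim.

For a bounded spectral risk measure, integrate Lemma 5 against $\lambda$ to get the bound $C_\rho(1/d+6^d\eta)$. The same calculation then applies when $\tau>80$, and the claim is trivial otherwise. ∎

## B Proof of Theorem 2

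### B.1 Hiding a super arm

**Lemma 6.** *Partition $[L]$ into blocks $B_0,\dots,B_\ell$, with $|B_g|=b$ for $g\ge1$. Let $(W,Z)$ be a pair in $[0,1]^L$ that is $d$-blind when the blocks are taken as its components. Suppose that the coordinate averages satisfy $\rho(\bar Z)-\rho(\bar W)\ge\epsilon>0$. If an integer $N\ge1$ satisfies*
$$
L+(N-1)b\ell\le K\qquad\text{and}\qquad T\binom{\ell}{d+1}N^{-(d+1)}\le\frac12,
$$
*then $\mathcal R^*_\rho(K,L,T)\ge\epsilon LT/2$.*

*Proof.* The arms consist of one copy of $B_0$ and $N$ copies of every other block. Any remaining arms are unused. A super arm contains $B_0$ and one copy of each other block, so it is indexed by an element of $[N]^\ell$. These super arms are the paths of a series-parallel graph.

For $j\in[N]^\ell$, define $\mathcal D_j$ as follows. Draw $(W,Z)$, give the rewards $Z_g$ to copy $j_g$ of block $g$, and give $W_g$ to all other copies. Block $B_0$ receives $W_0$. Under the reference distribution $\mathcal D_0$, every copy receives $W_g$.

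A super arm that agrees with $j$ exactly on $I$ reveals $H_I$ under $\mathcal D_j$. If $|I|\le d$, this observation has the same law as under $\mathcal D_0$, and the play costs at least $\epsilon L$ in regret.

Let $E_j$ be the event that all $T$ plays agree with $j$ in at most $d$ blocks. Along histories in $E_j$ the two environments have the same observation laws, so $\mathbb P_j(E_j)=\mathbb P_0(E_j)$. A fixed super arm agrees with a uniformly random $j$ in more than $d$ blocks with probability at most $\binom\ell{d+1}N^{-(d+1)}$. By a union bound, the average of $\mathbb P_0(E_j)$ over $j$ is at least $1/2$. Some $\mathcal D_j$ therefore forces regret at least $\epsilon LT/2$. ∎

### B.2 Cancellation

Let $\mu$ be a finite signed measure on pairs $(w,z)$ of points of $\mathbb R^{\ell+1}$ with $w_0=z_0$. Write $\mu_I$ for its image under the hybrid map $H_I$, and $\|\cdot\|$ for the total variation norm. Define
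$$
\Delta_J\mu=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\mu_I,\qquad\text{so that}\qquad\mu_I=\sum_{J\subseteq I}\Delta_J\mu.\tag{4}
$$
Any term with $J\neq\emptyset$ can be cancelled by adding a positive measure.

**Lemma 7.** *For every nonempty $J\subseteq[\ell]$ there is a positive measure $\nu=\nu^J[\mu]$ on such pairs, of mass $2^{|J|}\|\Delta_J\mu\|$, with*
$$
\nu_I=\nu_\emptyset-\mathbf 1\{J\subseteq I\}\,\Delta_J\mu\qquad\text{for all }I\subseteq[\ell].
$$

*Proof.* Let $\sigma=\Delta_J\mu$. For $B\subseteq J$, let $x^B$ be $x$ with the coordinates in $B$ set to zero. If $g\in B$, then $\mu_I$ and $\mu_{I\cup\{g\}}$ have the same image under $x\mapsto x^B$. Pairing the terms in (4) shows that the image of $\sigma$ is zero for every nonempty $B$. In particular, $\sigma$ has total mass zero.

Let $\pi_B(x)=(x^B,x^{J\setminus B})$, and set
$$
\nu=\sum_{B\subseteq J}(\pi_B)_*|\sigma|-(\pi_J)_*\sigma.
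$$
This measure is positive and has the stated mass. The $I$-hybrid of $\pi_B(x)$ is $x^{B\triangle(I\cap J)}$. As $B$ ranges over the subsets of $J$, so does $B\triangle(I\cap J)$. The hybrid image of the first sum is therefore independent of $I$.

The hybrid image of $(\pi_J)_*\sigma$ is the image of $\sigma$ under $x\mapsto x^{J\setminus I}$. It equals $\sigma$ when $J\subseteq I$, and zero otherwise. ∎

### B.3 A blind pair

Write $s(x)=x_0+\dots+x_\ell$.

**Lemma 8.** *There is an absolute constant $d_0$ with the following property. For every integer $d\ge d_0$ and $\ell=400d$, there is a $d$-blind pair $(W,Z)$ in $[-10\ell,10\ell]\times[-10,10]^\ell$ such that*
$$
h(v)=\mathbb E(v-s(W))_+-\mathbb E(v-s(Z))_+
$$
*satisfies $h(0)\ge c/\log^2\ell$, and $|h(v)|\le2h(0)$ for all $|v|\le20\ell$.*

*Proof.* We use the Fourier transform $\hat f(\xi)=\int f(y)e^{-i\xi y}dy$. Set $\omega=4\log\ell$, and take $\ell$ large.

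**Step 1: three functions.** Let $p$ be the density of the sum of a uniform variable on $[-8,8]$ and an independent $\mathcal N(0,\omega^{-2})$ variable. Then $\|p'\|_1\le1/8$.

Let $q$ be the probability density proportional to $(\sin(y/32)/y)^4$. It has a finite second moment. Its transform is a multiple of a fourfold convolution of an indicator, so $\hat q\ge0$ and $\hat q$ is supported on $[-1/8,1/8]$. Bernstein's inequality states that $\|f'\|_1\le\beta\|f\|_1$ when $f$ is integrable and $\hat f$ is supported on $[-\beta,\beta]$ (Boas, 1954, Chapter 11). Hence $\|q^{(j)}\|_1\le8^{-j}$ for all $j$.

Let $k$ be the complex function with
$$
\hat k(\xi)=\exp(-e^{-\xi}-\xi^2).
$$
For $|\operatorname{Im}\xi|\le1$ we have $\operatorname{Re}e^{-\xi}\ge0$, and so $|\hat k(\xi)|\le e^{1-(\operatorname{Re}\xi)^2}$. Moving the inversion integral to the line $\operatorname{Im}\xi=\operatorname{sign}(D)$ gives
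$$
|k(D)|\le\frac{e\sqrt\pi}{2\pi}e^{-|D|}\le e^{-|D|}.
$$
On the real line $0<\hat k\le1$, and $\hat k(\xi)\le e^{-\ell}$ for $\xi\le-\omega/4$.

**Step 2: a smooth measure and an oscillating one.** Map $(S,D,U_1,\dots,U_\ell)\in\mathbb R^{\ell+2}$ to the pair
$$
w_0=z_0=S-\sum_{g=1}^\ell U_g,\qquad w_g=U_g,\qquad z_g=U_g+D/\ell\quad(g\ge1).
$$
Let $\mu^0$ and $\mu^1$ be the images of the densities
$$
q(S)\,e^{-|D|}\prod_gp(U_g)\qquad\text{and}\qquad q(S)\operatorname{Re}\big[k(D)e^{i\omega(S+D)}\big]\prod_gp(U_g).
$$
Then $\mu^0$ has mass $2$, and $|\mu^1|\le\mu^0$.

We compute norms in the coordinates $(x_1,\dots,x_\ell,y)$, where $y=s(x)$. In these coordinates the $I$-hybrid is
$$
(U,S)+\frac D\ell\sum_{g\in I}(e_g+e_y).\tag{5}
$$

**Step 3: the smooth measure is cheap to cancel.** Let $F=q(y)\prod_gp(x_g)$. By (5), the density of $\Delta_J\mu^0$ is an iterated finite difference of $F$, integrated against $e^{-|D|}dD$. The steps of this difference are $(D/\ell)(e_g+e_y)$ for $g\in J$. For fixed $D$, its $L^1$ norm is at most
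$$
\Big(\frac{|D|}\ell\Big)^{|J|}\Big\|\prod_{g\in J}(\partial_g+\partial_y)F\Big\|_1\le\Big(\frac{|D|}\ell\Big)^{|J|}\Big(\frac18+\frac18\Big)^{|J|}.
$$
Consequently,
$$
\sum_{J\subseteq[\ell]}2^{|J|}\|\Delta_J\mu^0\|\le\int e^{-|D|}\Big(1+\frac{|D|}{2\ell}\Big)^\ell dD\le4.\tag{6}
$$

**Step 4: small hybrids barely see the oscillation.** Let $|I|\le\ell/4$. Put $\gamma=|I|/\ell$ and $\theta=\omega\sqrt{|I|}/\ell$, so that $\theta\le\omega/(2\sqrt\ell)\le1$.

The uniform parts of $U$ act on $\mu^1_I$ by convolution with a probability measure. So do the Gaussian components orthogonal to $\mathbf 1_I$. Neither can increase its norm. Keeping only $y$ and the standardized Gaussian component $u$ along $\mathbf 1_I$, we obtain $\|\mu_I^1\|\le\|G\|_1$, where
$$
G(u,y)=\int k(D)e^{i\omega D}\,\varphi(u-\theta D)\,q(y-\gamma D)e^{i\omega(y-\gamma D)}\,dD.
$$
Here $\varphi$ is the standard normal density, and $u$ is a dummy variable when $I=\emptyset$. The transform of $G$ is
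$$
\hat G(\zeta,\xi)=e^{-\zeta^2/2}\,\hat q(\xi-\omega)\,\hat k(\theta\zeta+\gamma\xi-\omega).
$$

Suppose $\hat q(\xi-\omega)\ne0$ and $|\zeta|\le\sqrt\ell/2$. Then $\gamma\xi\le\omega/2$ and $\theta\zeta\le\omega/4$, so the last factor is at most $e^{-\ell}$. For larger $|\zeta|$ we use the Gaussian factor. Fourier inversion gives $\|G\|_\infty\le Ce^{-\ell/8}$.

Since $\theta,\gamma\le1$, we also have $\iint|G|(1+u^2)(1+y^2)\le C$. By the Cauchy–Schwarz inequality,
$$
\|G\|_1^2\le\pi^2\iint|G|^2(1+u^2)(1+y^2)\le Ce^{-\ell/8}.
$$
Thus $\|\mu_I^1\|\le Ce^{-\ell/16}$. There are at most $(400e)^d$ sets $J$ with $|J|\le d$, and each $\Delta_J\mu^1$ is a sum of $2^{|J|}$ such terms. Hence
$$
\sum_{|J|\le d}2^{|J|}\|\Delta_J\mu^1\|\le C(1600e)^{\ell/400}e^{-\ell/16}\le Ce^{-\ell/32}.\tag{7}
$$

**Step 5: exact blindness.** Using Lemma 7, define the positive measure
$$
\mu=\mu^0+\mu^1+\sum_{J\ne\emptyset}\nu^J[\mu^0]+\sum_{1\le|J|\le d}\nu^J[\mu^1].
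$$
By (6) and (7), its mass lies in $[1,5]$. By (4), $\mu_I=\mu_\emptyset$ for $|I|\le d$, while
$$
\mu_{[\ell]}-\mu_\emptyset=\mu^1_{[\ell]}-\sum_{|J|\le d}\Delta_J\mu^1.\tag{8}
$$
Draw a pair from $\mu/\|\mu\|$. Clip coordinate $0$ to $[-10\ell,10\ell]$ and every other coordinate to $[-10,10]$, and call the result $(W,Z)$. Clipping commutes with taking hybrids, so $(W,Z)$ is $d$-blind.

**Step 6: the gap.** Under $\mu^1_{[\ell]}$, the sum before clipping is $y=S+D$. Its signed density is $\operatorname{Re}[(q*k)(y)e^{i\omega y}]=-A''(y)$, where
$$
A(v)=\frac1{2\pi}\int\frac{\hat q(\xi-\omega)\,\hat k(\xi-\omega)}{\xi^2}\cos(\xi v)\,d\xi.
$$
The product $\hat q\hat k$ is a fixed nonnegative, nonzero, continuous function supported on $[-1/8,1/8]$. Therefore $A(0)\ge c/\omega^2$ and $|A(v)|\le A(0)$.

Both $A$ and $A'$ vanish at $-\infty$, and $A''$ has a finite first absolute moment. Integrating twice gives
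$$
\int(v-s(x))_+\,\mu^1_{[\ell]}(dx)=-A(v).
$$

It remains to account for clipping. The point $z$ is unchanged if $|S|\le\ell$, $|D|\le\ell$ and $|U_g|\le9$ for all $g$. The complementary event has $\mu^0$-measure at most
$$
C\big(\ell^{-3}+e^{-\ell}+\ell e^{-\omega^2/2}\big)\le C\ell^{-3}.
$$
On that event, clipping changes the sum by at most $20\ell+|S+D|$. Using $|\mu^1|\le\mu^0$ and the Cauchy–Schwarz inequality, the last integral changes by $O(\ell^{-3/2})$.

For $|v|\le20\ell$, the clipped integrand is at most $40\ell$. Now (7) and (8) give
$$
\|\mu\|\,h(v)=A(v)+O(\ell^{-3/2}),
$$
uniformly in such $v$. Both claims follow for large $\ell$. ∎

### B.4 Regret

Let $d=\max\{d_0,\lceil\tau\rceil\}$ and $\ell=400d$. Since $\tau\ge1$, we have $d\le C\tau$.

For $\beta\in(0,1/2]$, let $(W',Z')$ be the pair of Lemma 8 with probability $\beta$, and $(0,0)$ otherwise. This pair is still $d$-blind. For $u\in(0,1)$, let $v_u\in[-20\ell,20\ell]$ be a $u$-quantile of $s(W')$. We may take $v_u=0$ for $u\in[\beta,1-\beta]$. Using $v_u$ in (1) for both sums gives
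$$
\mathsf{CVaR}_u(s(Z'))-\mathsf{CVaR}_u(s(W'))\ge\beta\,h(v_u)/u.\tag{9}
$$
For $u=\alpha$ and $\beta=\min\{\alpha,1-\alpha\}$, the right side is at least $(1-\alpha)h(0)$.

For a bounded spectral risk measure, integrate (9) against $\lambda$. The two sums have equal means by blindness, so $u=1$ contributes zero. The gap is at least
$$
\beta h(0)\left(\int_{[\beta,1-\beta]}\frac{\lambda(du)}u-2\int_{(0,1)\setminus[\beta,1-\beta]}\frac{\lambda(du)}u\right).
$$
If $\rho$ is not the mean, the bracket has a positive limit as $\beta\to0$. A fixed small $\beta$ then gives a gap of at least $c_\rho h(0)$.

We now turn the pair into rewards. Let $b=\lfloor L/(10^6d)\rfloor$. The assumption $\tau\le cL$, with $c$ small, ensures $L\ge10^6d$. Thus $b\ge L/(2\cdot10^6d)$ and $b\ell\le L/2500$. For a point $x$, give each position of block $g\ge1$, and each position of $B_0$, the respective rewards
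$$
\frac12+\frac{x_g}{20}\qquad\text{and}\qquad\frac12+\frac{b\,x_0}{20(L-b\ell)}.
$$
These rewards lie in $[0,1]$, preserve blindness, and sum to $L/2+b\,s(x)/20$.

Take $N=1+\lfloor(K-L)/(b\ell)\rfloor$. Then $N\ge1250m\ge400em$, and so
$$
T\binom\ell{d+1}N^{-(d+1)}\le T\Big(\frac{400e}{N}\Big)^{d+1}\le Tm^{-(d+1)}\le\frac12.
$$
Lemma 6 yields
$$
\mathcal R^*_{\mathsf{CVaR}_\alpha}(K,L,T)\ge\frac{Tb}{40}(1-\alpha)h(0)\ge c\,(1-\alpha)\frac{LT}{\tau\log^2(2\tau)}.
$$
The spectral case follows in the same way. ∎

## C Proof of Theorem 3

### C.1 Upper bound

Suppose $\rho$ has order at most $d$. The space of laws on $[0,1]$ is weakly compact, so $|\rho|\le B$ for some $B$. Compactness also gives $\eta_0>0$ such that $|\rho(P)-\rho(Q)|\le\epsilon/4$ whenever the first $d$ moments differ by at most $2\eta_0$. Otherwise a limit pair would have equal moments and different values of $\rho$.

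Run Algorithm 1 with $n=\lceil C_1m^d\log m\rceil$. By Markov's inequality,
$$
\frac{\mathcal R_\rho(T)}{LT}\le\frac{2Bn}T+\frac\epsilon2+\frac{2B\,\mathbb E\eta}{\eta_0}.
$$
By Lemma 4, $\mathbb E\eta\to0$ as $C_1\to\infty$, uniformly in $m\ge2$. Choosing first $C_1$ and then $C'$ large proves (i).

### C.2 Lower bound

Let $V=\{0,1/d,\dots,1\}$. The Vandermonde matrix on $V$ is invertible. Hence any numbers $e_0,\dots,e_d$ are the moments of a signed measure on $V$ of norm $O_d(\max_j|e_j|)$.

Suppose $\rho$ has order at least $d$. Take $P$ and $Q$ with the same first $d-1$ moments and with $\rho(Q)>\rho(P)$. We modify them in four steps:

1. Mix both with a small amount of the uniform law on $V$.
2. Round both to the grid $\{0,1/r,\dots,1\}$, where $r\ge2d$ is a large multiple of $d$.
3. Restore the moment equalities by a correction on $V$ of norm $O_d(1/r)$.
4. Mix both with a small amount of the uniform law on the grid.

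By continuity we still have $\rho(Q)>\rho(P)$, and both laws now charge every grid point.

The polynomial $\sum_k(Q-P)(\{k/r\})z^k$ is divisible by $(1-z)^d$. Therefore
$$
Q-P=\sum_{k=0}^{r-d}c_k\beta_k,\qquad\text{where}\qquad\beta_k=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\delta_{(k+j)/r}.
$$
Move from $P$ to $Q$ in $R$ cycles, each of which adds the measures $c_k\beta_k/R$ one at a time. Every intermediate measure is within $O(1/R)$ of the segment from $P$ to $Q$. For large $R$, all of its grid masses therefore exceed $\max_k|c_k|/R$.

At least one step increases $\rho$. So there are a law $P'$, an index $k$ and a number $t$ with
$$
\rho(P'+t\beta_k)>\rho(P')\qquad\text{and}\qquad P'=|t|\,|\beta_k|+(1-|t|)P''
$$
for some law $P''$. None of these objects depends on $K$ or $L$.

Take $\ell=d$ blocks of size $b=\lfloor L/d\rfloor$. Put $\kappa=L/(br)\le1$ and $\theta=k/(r-d)$. Encode $\chi\in\{0,1\}^d$ by giving the reward $\theta(1-\kappa)+\kappa\chi_g$ to every position of block $g$, and $\theta$ to every position of $B_0$. The average reward is then $(k+\sum_g\chi_g)/r$.

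Define $(W,Z)$ as follows. With probability $1-|t|$, all coordinates of both vectors equal a single draw from $P''$. Otherwise $W$ encodes a uniform bit string, and $Z$ encodes an independent string. The latter is uniform among strings of even parity if $t>0$, and of odd parity if $t<0$.

Any $d-1$ bits of a uniform string of fixed parity are independent and uniform. The pair is therefore $(d-1)$-blind. Moreover $\bar W\sim P'$ and $\bar Z\sim P'+t\beta_k$. Lemma 6 with $N=\lfloor m\rfloor$ proves (ii).

### C.3 Coherent risk measures

Every law-invariant coherent functional of bounded rewards on an atomless standard probability space is an infimum of mixtures of the functionals $\mathsf{CVaR}_u$ (Kusuoka, 2001; Jouini et al., 2006). The quantiles of $Y$ are the sums of those of $Y\wedge1$ and $(Y-1)_+$, and $\mathsf{CVaR}_u$ is at most the mean. Hence
$$
\rho(Y\wedge1)\le\rho(Y)\le\rho(Y\wedge1)+\mathbb E(Y-1)_+.\tag{10}
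$$

Suppose $\rho$ has finite order $d\ge2$. Take $P$ and $Q$ with the same first $d-1$ moments and with $\rho(P)\ne\rho(Q)$. After mixing both with a little of the uniform law on $V$, we may assume that they charge every point of $V$. Their $d$th moments must differ, say $\gamma=M_d(Q)-M_d(P)>0$.

For large $R$, let $\sigma_R$ be the signed measure on $V$ whose $j$th moment is $-\gamma R^{j-d}$ for $0\le j<d$ and zero for $j=d$. Its norm is $O(1/R)$. Thus
$$
P_R=P+\gamma R^{-d}\delta_R+\sigma_R
$$
is a probability law with the same first $d$ moments as $Q$. Rescaling both laws to $[0,1]$ and using homogeneity gives $\rho(P_R)=\rho(Q)$.

Let $Y_R\sim P_R$. As $R\to\infty$, the law of $Y_R\wedge1$ converges to $P$, and $\mathbb E(Y_R-1)_+\le\gamma R^{1-d}\to0$. By (10), $\rho(P_R)\to\rho(P)$, which is a contradiction.

A coherent criterion of finite order therefore has order one, and then $\rho(Y)=\rho(\mathbb EY)=\mathbb EY$.

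Finally, let $\rho$ have infinite order, and fix $A,\delta>0$. Choose $d>A/\delta$, and set $L=d$, $K=md$ and $T=m^d/2$ for even $m$. By (ii), the regret is at least $\epsilon LT$. On the other hand, $K^AT^{1-\delta}=o(T)$ as $m\to\infty$. This proves (iii). ∎
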